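# Limits of prediction for reset control systems

Claude

*Autonomous unpublished manuscript*

### Undecidability of the sinusoidal steady state under the $H_\beta$ condition

**Abstract.** Loop-shaping with reset controllers relies on closed-loop sensitivity functions. These presuppose that the loop is convergent, meaning that a sinusoidal reference leads to the same periodic error from every initial state. We prove two limits on this kind of prediction, both for loops that satisfy the $H_\beta$ stability condition. First, convergence is undecidable for a single first order reset element in series with a linear filter and any given strictly proper, stable, minimum-phase plant with rational coefficients. The filter has fixed order and coefficients in $\mathbb{Q}(e^\pi)$. The result holds even when every solution eventually has two resets per period and arbitrarily small harmonic distortion. Second, for controllers with several reset states and rational coefficients, no algorithm estimates the asymptotic peak error, taken in the worst case over initial states, to within any fixed factor. Both constructions use exactly specified controllers of high order.

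## 1. Introduction

Reset control offers nonlinear controllers that can still be tuned in the frequency domain. The Clegg integrator [1] and the first order reset element (FORE) [2] show less phase lag in their describing function than linear filters of similar gain [3], and the CgLp element [4] turns this into broadband phase lead. Whether such a design is better has to be judged from the closed-loop error.

Saikumar, Heinen and HosseinNia [5] derive the higher-order sinusoidal-input describing functions (HOSIDFs) of reset controllers and use them to predict this error. They assume that the loop is convergent, that it resets twice per period, and that the first harmonic of the error governs the resets. They point out that the first assumption lacks a proof, and they propose estimating the prediction error as a next step. Later work refines the calculation of periodic responses [6–8]. Convergence is asserted in [6] under the $H_\beta$ condition of [9], together with an assumption on the initial state and the reset instants.

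Two questions underlie this programme. Can one tell from the model whether a unique steady state exists? Can one compute how large the remaining error may be? In this paper we show that, in general, the answer to both is no, even under the $H_\beta$ condition and for the single reference $\sin t$.

First, Theorem 3.1 shows that convergence is undecidable for one FORE followed by a linear filter with coefficients in $\mathbb{Q}(e^\pi)$. The second assumption of [5] holds in these loops, and the higher harmonics are as small as desired. Second, Theorem 4.1 shows that, with several reset states, no algorithm distinguishes a convergent loop with peak error below 2 from a loop in which some initial state gives an arbitrarily large persistent error.

Stability is known to be undecidable for saturated linear systems [10], polynomial vector fields [11] and linear predictive control [12]. Here stability is given by a quadratic Lyapunov function, and the computation has to pass through the timing of the resets. Section 3 places a computation near a degenerate equilibrium, as Korda [11] does with register machines. We use a resonance test for integer solutions of a polynomial equation, which tolerates all terms of sufficiently high order. The realization of a prescribed normal form follows an idea known for scalar delay equations [13]. Section 4 uses Hooper's theorem [14] in the manner of [10], and the stack encoding of [15].

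Section 2 collects the preliminaries. Sections 3 and 4 prove the two theorems. Section 5 discusses their meaning for loop-shaping, and Section 6 concludes.

## 2. Preliminaries on reset control

### 2.1 Definition of reset controller

A reset controller is given by

$$
\dot x_R=A_Rx_R+B_Re,\qquad x_R^+=A_\rho x_R\ \text{ when } e=0,\qquad u_R=C_Rx_R+D_Re. \tag{1}
$$

It drives a strictly proper plant $\mathcal P$ with output $y_p$, and $e=r-y_p$. We always take $A_\rho=\operatorname{diag}(0,I)$ and $r=\sin t$. The FORE is $\dot x_r=-x_r+e$, $x_r^+=0$, with output $x_r$.

A *solution* starts at any time from any state and is defined for all later times. Its reset instants are zeros of $e$ and have no finite accumulation point. The error may not change sign without a reset, except within one time unit of the start or of a previous reset.

This definition covers resetting at every zero, resetting only at sign changes, and time regularization [16] with dwell time at most 1. The particular solutions constructed below change sign at every reset, have no other zeros, and have reset intervals longer than 1. The theorems therefore hold under each of these conventions.

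### 2.2 Stability of reset control systems

Let $A$ be the base-linear closed-loop matrix, with the reset states first. We use the $H_\beta$ condition [9] with $\beta=0$. It requires that $A$ is Hurwitz and that

$$
H_\beta(s)=\begin{bmatrix}P_r&0\end{bmatrix}(sI-A)^{-1}\begin{bmatrix}I\\0\end{bmatrix}
$$

is strictly positive real for some $P_r>0$. It holds if $A^TP+PA<0$ for some $P>0$ that is block diagonal with respect to the reset and non-reset states.

### 2.3 Convergence and sensitivity

The loop is *convergent* if it has a periodic solution, with error $\bar e$, such that $e-\bar e\to0$ for every solution. This is the consequence of Assumption 1 of [5] that gives the sensitivity functions a meaning at the frequency of $r$. The *worst-case sensitivity* is

$$
S_\infty=\sup_{\text{solutions}}\ \limsup_{t\to\infty}|e(t)|.
$$

For a convergent loop this is the peak steady-state error used in [5, 6].

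### 2.4 Tools

We use two classical results.

* **Davis–Putnam–Robinson–Matiyasevich [17].** For every recursively enumerable set $\mathcal S$ of positive integers there is $Q\in\mathbb Z[x_1,\dots,x_d]$ such that a positive integer $n$ lies in $\mathcal S$ exactly when $Q(k)=0$ for some vector $k$ of nonnegative integers with $k_1=n$.
* **Hooper [14].** It is undecidable whether a Turing machine is *immortal*, that is, whether it runs forever from some state and some infinite tape.

Write $\mathbb F=\mathbb Q(e^\pi)$. Since $e^\pi$ is transcendental and computable, arithmetic and comparisons in $\mathbb F$ can be carried out exactly.

We also use *constrained approximation*. If a function is a limit of polynomials in some norm, it can be approximated by polynomials with the same values of finitely many continuous linear functionals. The reason is that these functionals have the same joint range on a subspace and on its closure. If their values on the function and on the monomials lie in a subfield of $\mathbb R$, the coefficients can be taken in that subfield.

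## 3. Convergence with a single reset element

**Theorem 3.1.** *Let $\mathcal P\neq0$ be strictly proper, with rational coefficients and with all poles and zeros in the open left half-plane. Let $\mathcal S$ be a recursively enumerable set of positive integers, and let $\varepsilon_0>0$. There are stable, strictly proper filters $\mathcal C_\lambda$, $\lambda\in[0,1]$, of fixed order and with coefficients in $\mathbb F[\lambda]$, such that the loop formed by the FORE, $\mathcal C_\lambda$ and $\mathcal P$ in series has the following properties.*

*(a) The $H_\beta$ condition holds for every $\lambda$.*

*(b) For every $\lambda$, every solution eventually has exactly two resets per period, both at simple zeros of $e$, and $\limsup|e(t)-\sin t|\le\varepsilon_0$.*

*(c) For $\lambda=1/n$, the loop is convergent if and only if $n\notin\mathcal S$.*

We design the filter so that the reset instants can oscillate about their nominal positions in several undamped modes. The ratios of the modal amplitudes store a candidate solution of $Q=0$. The total amplitude decays unless that candidate is an integer solution.

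### 3.1 Recursion for the reset instants

Let $\Gamma(t)$ be a polynomial in $e^{-t}$ without constant term. Let it vanish at $t=0$ to order at least $n_{\mathcal P}+2$, where $n_{\mathcal P}$ is the plant order. Put $g=\Gamma'+\Gamma$, let $G$ be the Laplace transform of $g$, and set

$$
\mathcal C=\frac{(s+1)G}{(1-G)\mathcal P}.
$$

Our choice of $\Gamma$ will satisfy

$$
|g(t)|\le\varepsilon e^{-t},\qquad \|\Gamma-\Gamma''\|_{L^1}\le\varepsilon, \tag{2}
$$

with $\varepsilon$ arbitrarily small. Then $|G|\le\varepsilon$ on the closed right half-plane. Hence $\mathcal C$ is stable and strictly proper, and the base-linear loop is stable with complementary sensitivity $G$. For $P_r=1$ we have $H_\beta=(1-G)/(s+1)$, and (2) gives $(1+\omega^2)\operatorname{Re}H_\beta(\mathrm i\omega)\ge1-\varepsilon$. This proves (a).

Shift time and scale the signals, both by $O(\varepsilon)$, so that the base-linear steady-state error is $\sin t$. With $q_j=x_r(t_j^-)$, variation of constants gives

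$$
e(t)=\sin t+\sum_{t_j<t}q_jg(t-t_j)+o(1). \tag{3}
$$

The last term is an exponentially decaying linear transient. If $\dot v=-v+e$, then

$$
v(t)=\tfrac12(\sin t-\cos t)+\sum_{t_j<t} q_j\Gamma(t-t_j)+o(1),\qquad q_j=v(t_j)-e^{t_{j-1}-t_j}v(t_{j-1}).
$$

Suppose there is one reset $t_k=k\pi+\theta_k$ near each $k\pi$. Write $q_k=(-1)^{k+1}p_k$, $v(t_k)=(-1)^{k+1}v_k$ and $\Gamma_m(\delta)=(-1)^m\Gamma(m\pi+\delta)$. Apart from the transient,

$$
\begin{aligned}
\sin\theta_k&=\sum_{m\ge1}p_{k-m}(\Gamma_m'+\Gamma_m)(\theta_k-\theta_{k-m}),\\
v_k&=\tfrac12(\cos\theta_k-\sin\theta_k)+\sum_{m\ge1}p_{k-m}\Gamma_m(\theta_k-\theta_{k-m}),\\
p_k&=v_k+e^{-\pi-\theta_k+\theta_{k-1}}v_{k-1}.
\end{aligned}\tag{4}
$$

The *nominal* solution will be $(\theta,v,p)=(0,\frac12,p_*)$, where $p_*=(1+e^{-\pi})/2$.

### 3.2 A resonance test for integers

Let $Q$ represent $\mathcal S$. For a large parameter $N$, put $\Delta=N^{-4-\deg Q}$. Consider the system $\dot\xi=f(\xi,N)$ in the variables $c,u_i^\pm\in\mathbb C$ and $x_i\in\mathbb R$, $1\le i\le d$:

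$$
\begin{aligned}
\dot c&=(\mathrm i+1-|c|^2)c,\\
\dot u_i^\pm&=(\mathrm ix_i\pm\mathrm i\Delta-\Delta)u_i^\pm+\frac{\Delta}{1-(1-1/N)c},\\
\dot x_i&=\Delta^4\big(N|u_i^+|^2-N|u_i^-|^2-x_i\big).
\end{aligned}
$$

The forcing contains every harmonic of the clock $c$, so the resonators $u_i^\pm$ respond when $x_i$ is near an integer. With $U_i=|u_i^+|^2+|u_i^-|^2$, define

$$
\varphi=1-8Q(x)^2-N^2(\lambda x_1-1)^2-2\Delta^{-2}(|c|^2-1)^2-\sum_i\Big[2N^{-2}x_i^4+(2U_i-2)^{2d}\Big].
$$

Let $\mathcal K$ be the set where $||c|-1|\le\Delta$, $|u_i^\pm|\le3N$ and $|x_i|\le N^4$. A *perturbed trajectory* is an absolutely continuous path $(\xi,N)$ with $N\ge N_0$ and $|\dot\xi-f|+|\dot N|\le\Delta^5$.

**Lemma 3.2.** *For $N_0$ large enough, depending only on $Q$, and $\lambda=1/n$, perturbed trajectories have the following properties.*

*(i) $\mathcal K$ is forward invariant. Also $\varphi\le1$ everywhere, and $\varphi<-1$ outside $\mathcal K$.*

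*(ii) If $n\notin\mathcal S$ and the trajectory lies in $\mathcal K$ for all $t\in\mathbb R$, then $\varphi<-1$ throughout.*

*(iii) Let $k$ be a nonnegative integer solution of $Q(k)=0$ with $k_1=n$, and put $k_*=\max k_i$. A trajectory starting at $c=1$, $u=0$, $x=k$ satisfies $|x_i-k_i|\le\Delta$ as long as $N\ge k_*^2/2$. If this lasts forever, then $\varphi\ge\frac12$ whenever $t$ and $N$ are both large enough.*

*Proof.* On the three kinds of faces of $\mathcal K$, the inward speeds are at least $\Delta$, $N\Delta$ and $N^4\Delta^4/2$. These dominate the perturbation and the motion of the faces. If $\varphi\ge-1$, each subtracted term is at most 2, so

$$
|Q(x)|\le\tfrac12,\quad |\lambda x_1-1|\le\tfrac{\sqrt2}N,\quad ||c|-1|\le\Delta,\quad |x_i|\le\sqrt N,\quad \tfrac14\le U_i\le2. \tag{5}
$$

This proves (i).

Consider a time window of length $N/\Delta$ spent in $\mathcal K$. In it, $x_i$ changes by $O(N^5\Delta^3)$, $N$ changes by $O(N\Delta^4)$, and $c$ stays within $O(\Delta)$ of a uniform rotation on the unit circle. Freezing $x_i$ and $N$, and replacing $c$ by this rotation, changes $u_i^\pm$ by $O(N^6\Delta^2+N^2\Delta)$. The initial value contributes $O(Ne^{-N})$.

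Expand the forcing in a geometric series. Harmonics at distance at least $\frac14$ from the resonance contribute $O(N\Delta)$ in total. At the end of the window, therefore,

$$
|u_i^\pm|=\frac{(1-1/N)^{k_i}\,\Delta}{|\Delta+\mathrm i(k_i-x_i\mp\Delta)|}+o(1), \tag{6}
$$

where $k_i$ is the nonnegative integer nearest to $x_i$, and $o(1)$ is uniform as $N\to\infty$.

If $\varphi\ge-1$, then (5) and (6) give $|x_i-k_i|\le4\Delta$. Hence $|Q(k)|\le\frac12+o(1)$, so $Q(k)=0$. Also $n\le2\sqrt N$ and $|x_1-n|\le\sqrt2n/N$, so $k_1=n$. This proves (ii).

In (iii), $x$ moves by $o(\Delta)$ before (6) becomes valid. We have $(1-1/N)^{k_i}=1-o(1)$. At $x_i=k_i\pm\Delta$, formula (6) gives $|u_i^+|^2-|u_i^-|^2=\mp\frac45+o(1)$, so $x_i$ is pushed back. For $x_i=k_i+s\Delta$ with $|s|\le1$, it gives

$$
U_i=\frac{2s^2+4}{s^4+4}+o(1),\qquad 1\le\frac{2s^2+4}{s^4+4}\le\frac54 .
$$

The set $||c|-1|\le\Delta^2$ is also invariant. For fixed $k$ and $N\to\infty$, it follows that $\varphi\ge1-d4^{-d}-o(1)\ge\frac12$. ∎

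We now express this system in terms of $M=5d+3$ squared amplitudes $I_l\ge0$. Put

$$
V=\sum_l I_l,\qquad N=1/V,\qquad \xi_l=N^5(NI_l-1/M)\quad(l<M).
$$

Let $\tilde f_l=|1-(1-1/N)c|^2f_l$ for $l<M$, and let $\tilde f_M=-\sum_{l<M}\tilde f_l$. Define

$$
\mathcal V(I)=V^{2J}I_1\cdots I_M\,\tilde f+V^{3J}\varphi\,I .
$$

Fix the integer $J$ sufficiently large. Then $\mathcal V$ is a polynomial over $\mathbb Q[\lambda]$, each $\mathcal V_l$ is divisible by $I_l$, and $\sum_l\mathcal V_l=V^{3J+1}\varphi$. Moreover $\mathcal V$ vanishes to order at least $2J-C$ at the origin, where $C$ depends only on $Q$.

**Lemma 3.3.** *Let a sequence satisfy $I^+=I+2M\mathcal V(I)+O(V^{3J+1})$, with $V>0$ sufficiently small. Once it is in $\mathcal K$, it samples a perturbed trajectory at times tending to $+\infty$. If it is bi-infinite and always in $\mathcal K$, the sampling times also tend to $-\infty$.*

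*Proof.* Near $\mathcal K$, every $NI_l$ is close to $1/M$. The first term of $\mathcal V$ preserves $N$ and changes $\xi$ by $hf$, where $V^{2J+C}\le h\le V^{2J-C}$. All other terms change $(\xi,N)$ by $O(V^{3J-C})$. Here $C$ again depends only on $Q$. For large $J$, linear interpolation with time step $h$ is therefore a perturbed trajectory, and it stays in $\mathcal K$. Since $|\dot N|\le1$, the steps are bounded below on bounded time intervals. ∎

### 3.3 Realization of the amplitude dynamics

Choose multiplicatively independent $\zeta_1,\dots,\zeta_M\in\mathbb Q(\mathrm i)$ of modulus one. The quotients $\varpi/\bar\varpi$ of Gaussian primes over distinct primes congruent to 1 modulo 4 will do. Put

$$
D(s)=R(s)\prod_l(1-\zeta_ls)(1-\bar\zeta_ls),
$$

and let $b_l$ be the coefficient of $1/(1-\zeta_ls)$ in the partial fraction expansion of $1/D$. Choose $R\in\mathbb Q[s]$ without zeros in $|s|\le1$ such that

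$$
D(1)=1,\qquad b_l=\beta_l(1-\zeta_l),\qquad\beta_l>0. \tag{7}
$$

The condition on $b_l$ prescribes $\arg R(\bar\zeta_l)$, which amounts to one rational linear equation and one strict inequality. The exponential of a real interpolating polynomial satisfies these conditions. Constrained approximation and a positive normalization then give $R$.

Note that $D(0)>0$. Write $D(s)=1-\sum_ma_m(1-s^m)$. For $z\in\mathbb C^M$, put $I_l=|z_l|^2/\beta_l$, and let $K=6J+3$.

**Lemma 3.4.** *There are polynomials*

$$
\Pi_m(\delta)=\tfrac12a_m\delta^2+\sum_{j=3}^{K+1}c_{m,j}\delta^j,\qquad c_{m,j}\in\mathbb F[\lambda],
$$

*only finitely many of them nonzero, and polynomial maps $F_l(z)=\zeta_lz_l(1+\phi_l(I))$ and $\Theta=(\theta,v,p)(z,\bar z)$, with the following properties.*

* *$\Theta(0)$ is nominal and $\theta=2\operatorname{Re}\sum z_l+O(|z|^2)$.*
* *For $\Gamma_m=\Pi_m/p_*$, the values $(\theta,v,p)_{k-m}=\Theta(F^{-m}(z))$ satisfy (4) up to $O(|z|^{K+1})$.*
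* *$I(F(z))=I+\mathcal V(I)+O(|z|^{K+2})$.*

*Proof.* We solve degree by degree. Degree one holds because $D(\bar\zeta_l)=0$. At degree $j\ge2$, the new coefficients $c_{m,j+1}$ enter the first equation of (4) through

$$
(j+1)\sum_mc_{m,j+1}\Big(2\operatorname{Re}\sum_l(1-\zeta_l^{-m})z_l\Big)^j.
$$

The coefficient of $z^\alpha\bar z^{\alpha'}$ in $\theta$ enters multiplied by $D(\zeta^{\alpha'-\alpha})$. By multiplicative independence, this factor vanishes only for the monomials $z_l\prod_i|z_i|^{2\alpha_i}$ and their conjugates. All other monomials can be matched by choosing $\theta$.

For an exceptional monomial, the corresponding coefficient of $\phi_l$ enters multiplied by $-\bar\zeta_lD'(\bar\zeta_l)=1/b_l$. Its real part therefore equals a known quantity plus a positive multiple of

$$
\sum_mc_{m,j+1}\operatorname{Re}\big(b_l(1-\zeta_l^{-m})\big)\prod_i|1-\zeta_i^{-m}|^{2\alpha_i}. \tag{8}
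$$

The functions $\operatorname{Re}(b_l(1-e^{\mathrm i\omega_l}))\prod_i(2-2\cos\omega_i)^{\alpha_i}$, indexed by $(l,\alpha)$, are linearly independent on the torus. Indeed, taking the part that is odd in $\omega_l$ isolates the index $l$, and $\operatorname{Im}b_l\ne0$. By Kronecker's theorem, the points $\zeta^{-m}$, $m\ge1$, are dense in the torus. So finitely many $c_{m,j+1}$ give the sums (8) any prescribed values.

We choose them so that $|1+\phi_l|^2=1+\mathcal V_l/I_l$ holds at this degree. The other two equations of (4) then determine the terms of degree $j$ in $v$ and $p$. The linear systems solved have matrices over $\mathbb F(\mathrm i)$ that do not depend on $\lambda$, so $c_{m,j}\in\mathbb F[\lambda]$. ∎

### 3.4 Design of the filter

Lemma 3.4 fixes the kernel only near the points $m\pi$. We add damping and then fade the kernel out slowly, so that every solution is brought into this local regime.

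For small $\mu>0$, the polynomial $D_1(s)=D(s)+\mu(1-s)$ has no zeros in $|s|\le1$. Indeed, by (7), its zero near $\bar\zeta_l$ satisfies $\zeta_ls=1+\mu\beta_l|1-\zeta_l|^2+O(\mu^2)$. For $0\le h\le1$, put

$$
D_h(s)=D_1(hs)/D_1(h)=1-\sum_m\alpha_m(h)(1-s^m).
$$

The Taylor coefficients of $1/D_h$ are bounded in $\ell^1$, uniformly in $h$, and $\alpha_m(0)=0$.

Choose further constants in this order: $T$ large, $\delta_3$ small, $\delta_2=\delta_3e^{-T}$, $\delta_1\ll\delta_2$, and $\eta\ll\delta_1$. Let $\chi(\delta)=\chi_0(T^{-1}\ln(\delta_3/|\delta|))$, where $\chi_0$ is a fixed smooth step from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$. Define

$$
\sigma(y)=\frac{\mu y^{K+1}}{\delta_1^{K+1}+y^{K+1}},\qquad\Omega(\delta)=\int_0^\delta y\sigma(y)\,dy,
$$

$$
p_*\Gamma_m^\circ(\delta)=\tfrac12\alpha_m(\chi)\delta^2+\chi\Big[\sum_jc_{m,j}\delta^j+\mathbf 1_{m=1}\big(\tfrac12\mu\delta^2-\Omega(\delta)\big)\Big].
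$$

These pieces define a smooth kernel $\Gamma^\circ$, supported within $\delta_3$ of finitely many points $m\pi$. For $|\delta|\le\delta_2$ we have $p_*\Gamma_m^\circ=\Pi_m-\mathbf 1_{m=1}\Omega$.

By constrained approximation in the variable $e^{-t}$, choose $\Gamma$ as in Section 3.1 so that $\tilde\Gamma=\Gamma-\Gamma^\circ$ satisfies

$$
|\tilde\Gamma^{(j)}(t)|\le\eta e^{-t}\quad(j\le K+3),\qquad \sum_{m\ge1}m^a(\zeta^\alpha)^m\,\tilde\Gamma_m^{(j)}(0)=0. \tag{9}
$$

The second condition is imposed for $0\le a\le K$, $0\le j\le K+1$ and $\alpha\in\mathbb Z^M$ with $|\alpha|_1\le K$. These functionals take values in $\mathbb F(\mathrm i)$ on the powers of $e^{-t}$. They take values in $\mathbb F(\mathrm i)[\lambda]$ on $\Gamma^\circ$, because $\Omega$ vanishes to order $K+3$. Treating each power of $\lambda$ separately, we obtain coefficients in $\mathbb F[\lambda]$.

Write $O_\mu$ for bounds that may depend on $\mu$ but not on later constants. The kernel $\Gamma^\circ$ and its first derivative are $O_\mu(\delta_3)$, and its second derivative is $O_\mu(1)$. Thus (2) holds with $\varepsilon=C_\mu\delta_3$.

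**Lemma 3.5.** *Every solution of the loop eventually has exactly one zero of $e$ near each $k\pi$, and no others. This zero is simple and is a reset, with $|\theta_k|\le\delta_2/4$ and $(v_k,p_k)=(\frac12,p_*)+O(\varepsilon)$. Conversely, every solution of (4) on $\mathbb Z$ that stays within $O(\delta_1)$ of the nominal one comes from a solution of the loop.*

*Proof.* We have $|q_j|\le\int_{t_{j-1}}^{t_j}e^{s-t_j}|e(s)|\,ds$. By (2), the sum in (3) is at most $\varepsilon\int^te^{s-t}|e(s)|\,ds+o(1)$. Gronwall's inequality gives $e=\sin t+O(\varepsilon)$ for large $t$.

Late zeros thus form clusters within $O(\varepsilon)$ of the points $k\pi$, and each cluster contains a reset. Let $\theta_k$ be the offset of the first reset in cluster $k$. Its jump is $(-1)^{k+1}(p_*+O(\varepsilon))$. The other jumps in the cluster have total size $O(\varepsilon^2)$.

Let $A$ be the upper limit of the absolute offsets of all zeros, and suppose $A\ge\delta_2/4$. For $|\delta|\le3A$ we have $|\delta|\,|\chi(\delta)-\chi(A)|=O(A/T)$ and $|\delta\chi'(\delta)|=O(1/T)$. Also $|\mu\delta-\Omega'(\delta)|\le\mu\delta_1$. So every late zero $k\pi+\theta$ satisfies, with $h=\chi(A)$,

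$$
\theta-\sum_m\alpha_m(h)(\theta-\theta_{k-m})=O_\mu(A/T+A\varepsilon+\delta_1). \tag{10}
$$

Take $\theta=\theta_k$ and apply the stable filter $1/D_h$. This bounds $\limsup|\theta_k|$ by a quantity of the same form as the right side. Since $D_h(0)$ is bounded below, (10) then bounds the offsets of all zeros in the same way. Our choice of constants gives $A\le A/2$, a contradiction.

Thus $A<\delta_2/4$. For $|t-k\pi|\le\delta_2/2$, differentiating (3) gives $(-1)^k\dot e=D(0)+O(\mu+\varepsilon)>0$. This proves the first claim.

For the converse, drive the base-linear loop from $-\infty$ by the reference and the impulses $q_k$ at times $t_k$. By (4), $e(t_k)=0$ and $x_r(t_k^+)=e^{t_{k-1}-t_k}x_r(t_{k-1}^+)$. Boundedness forces $x_r(t_k^+)=0$. A further zero with offset $|\theta|\ge\delta_2/4$ is excluded by (10) with $A=|\theta|$. A closer one is excluded by the slope estimate. ∎

This proves part (b) of Theorem 3.1.

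### 3.5 Closed-loop amplitude dynamics

It remains to study small solutions of (4) with $\Gamma_m=(\Pi_m-\mathbf 1_{m=1}\Omega)/p_*+\tilde\Gamma_m$. We cut off $\tilde\Gamma_m$ smoothly outside $|\delta|\le1$.

Let $X$ be the history of deviations of $(\theta,v,p)$ from the nominal values, with norm $\sup_{m\ge0}e^{-m/(K+3)}|X_m|$. Since $D(0)>0$, equations (4) define a map $X\mapsto X^+$ near zero. Let $\mathcal L$ be its linearization when $\Omega$ and $\tilde\Gamma$ are omitted. It has the simple eigenvalues $\zeta_l,\bar\zeta_l$. On the complementary invariant subspace it is a contraction, with factor $\vartheta<1$ in an equivalent norm.

Let $W(z)$ be the history whose $m$-th entry is the Taylor polynomial of degree $K$ of $\Theta(F^{-m}(z))-\Theta(0)$. Every small history can be written uniquely as $X=W(z)+w$, with $z$ small and $w$ in the contracting subspace. Put $\rho=\sqrt V$.

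**Lemma 3.6.** *Consider a solution of (4) with $\|X\|=O(\varepsilon)$ that is either bi-infinite or starts with $w=0$. Then $w=O(\rho\sigma(\rho)+\rho^{K+1})$. Over each block of $2M$ steps,*

$$
I^{\mathrm{new}}=I+2M\mathcal V(I)+Z+O(V^{3J+2}),\qquad |Z|\le CV\sigma(\rho),\qquad\sum_lZ_l\le-cV\sigma(\rho). \tag{11}
$$

*The constants $c,C>0$ do not depend on $\mu$ or on later choices.*

*Proof.* Let $\kappa$ be a bound for $\mu+\eta+\|X\|$. It can be made arbitrarily small.

Without $\Omega$, the map is uniformly $C^{K+1}$, because the decay $e^{-\pi m}$ in (9) dominates the weights. Its derivative is $\mathcal L+O(\kappa)$. The Taylor coefficients of $\Theta\circ F^{-m}$ are combinations of the sequences $m^a(\zeta^\alpha)^m$. So by (9), $\tilde\Gamma$ contributes nothing up to degree $K$ at $X=W(z)$. By Lemma 3.4, this map sends $W(z)$ to $W(F(z))+O(\rho^{K+1})$.

Now include $\Omega$. We have $\sigma\le\mu$ and $|y\sigma'(y)|\le(K+1)\sigma(y)$. Let $\ell(z)=2\operatorname{Re}\sum_l(1-\bar\zeta_l)z_l$. The new value of $\theta_k-\theta_{k-1}$ is $\ell(\zeta z)+O(\kappa\rho+\|w\|)$. Hence

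$$
X^+=W(F(z))+\mathcal Lw-\Omega'(\ell(\zeta z))B+O\big(\kappa\|w\|+\kappa\rho\sigma(\rho)+\rho^{K+1}\big),
$$

where $B$ is the linear response to a unit forcing in the first equation of (4). Its modal coordinates are the $b_l$.

Put $E(\rho)=\rho\sigma(\rho)+\rho^{K+1}$. It follows that

$$
\|w^+\|\le(\vartheta+O(\kappa))\|w\|+O(E(\rho)),\qquad E(\rho^+)\ge(1-O(\kappa))E(\rho)-O(\kappa)\|w\|.
$$

Fix $\vartheta'\in(\vartheta,1)$. For $C_1$ large and $\kappa$ small, these give $\|w^+\|-C_1E(\rho^+)\le\vartheta'(\|w\|-C_1E(\rho))$. So $\|w\|\le C_1E(\rho)$ in both cases of the lemma, and

$$
z^+=F(z)-b\,\Omega'(\ell(\zeta z))+O(\kappa\rho\sigma(\rho)+\rho^{K+1}).
$$

By (7), the middle term changes $V$ by $-\ell^2\sigma(\ell)+O(\kappa V\sigma(\rho))$, where $\ell=\ell(\zeta z)$. The numbers $\zeta_l,\bar\zeta_l$ are distinct, so a Vandermonde determinant gives $\max_{1\le j\le2M}|\ell(\zeta^jz)|\ge c'\rho$. Summing over a block gives the bounds on $Z$.

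Within a block, $\mathcal V(I)$ varies by $O(V^{4J-C}+V^{3J+2}+\kappa V\sigma(\rho))$, with $C$ depending only on $Q$. For large $J$ this is absorbed in the error terms. ∎

*Proof of Theorem 3.1(c).* Summing the components of (11) gives

$$
V^{\mathrm{new}}-V=2MV^{3J+1}(\varphi+O(V))+\sum_lZ_l. \tag{12}
$$

Call a block *decreasing* if $V^{\mathrm{new}}\le V-V^{3J+1}$. A block is decreasing if $\varphi<-1$. It is also decreasing if $\sigma(\rho)\ge C_2V^{3J}$, where $C_2=(2M+2)/c$.

Define $\rho_c\ll\delta_1$ by $\mu\rho_c^4=2C_2\delta_1^{K+1}$. For $\rho_c\le\rho=O(\varepsilon)$ we have $\sigma(\rho)\ge C_2V^{3J}$. For $\rho\le2\rho_c$ we have $\sigma(\rho)\le32C_2V^{3J}$. Each block changes $\rho$ by a factor close to one. So the region $\rho\le2\rho_c$ is forward invariant, and Lemma 3.3 applies in it.

Let $n\notin\mathcal S$, and consider a bi-infinite solution as in Lemma 3.6 that is not nominal. Then $V>0$ throughout. If $\rho>2\rho_c$ at some block, all earlier blocks are decreasing. Otherwise Lemma 3.3 applies, and the sequence is either always in $\mathcal K$ or outside $\mathcal K$ at all sufficiently early times. By Lemma 3.2(i) and (ii), all sufficiently early blocks are again decreasing. In every case $V$ is unbounded in backward time, which is impossible.

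By Lemma 3.5, every limit of time shifts of the reset data of a solution is a small bi-infinite solution of (4), and hence nominal. Thus $\theta_k\to0$ and $p_k\to p_*$. By (3), the loop is convergent.

Let $n\in\mathcal S$. Start (4) at $X=W(z)$, with $N$ very large and $\xi$ as in Lemma 3.2(iii). If $N$ falls below $0.9k_*^2$, the term $2N^{-2}x_i^4$ makes $\varphi<-1$, and $N$ increases again. So $N\ge k_*^2/2$ forever.

Consequently $\varphi\ge\frac12$ at all late times at which $V$ is small enough. As $V\to0$ we have $\sigma(\rho)=o(V^{3J})$, so by (12), $V$ increases at those times. Hence $\liminf V>0$.

A limit of time shifts is a bi-infinite solution of size $O(\delta_1)$ with $V$ bounded below. The Vandermonde bound, applied to $\theta=2\operatorname{Re}\sum z_l+O(\kappa\rho)$, shows that its offsets $\theta_k$ do not tend to zero. By Lemma 3.5, this sequence and the nominal one both come from solutions of the loop. The nominal error has simple zeros at the points $k\pi$, so the difference of the two errors does not tend to zero. The loop is not convergent. ∎

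## 4. Worst-case sensitivity

In Theorem 3.1 the competing responses are very close to each other. With several reset states they can be arbitrarily far apart. Symbols introduced in Section 3 are reused here with new meanings.

**Theorem 4.1.** *Let $\mathcal P=1/(s+1)$ and $\Lambda\ge4$. There is a family of controllers (1), indexed by $\lambda\in[0,\frac12]$, of fixed order and with coefficients in $\mathbb Q[\lambda]$, for which the loop always satisfies the $H_\beta$ condition. From any Turing machine one can compute a rational $\lambda$ such that:*

*(a) if the machine is not immortal, the loop is convergent and $S_\infty<2$;*

*(b) if the machine is immortal, $S_\infty\ge\Lambda/2$.*

The loop will have a quiet mode with reset intervals near $\pi$ and an active mode with intervals near $3\pi$. In the active mode, the position of the first zero evaluates $v_+=\max(v,0)$ exactly. This lets the loop run the machine, and the active mode ends when the machine stops.

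### 4.1 Controllers with prescribed kernels

Write $\tau_k=t_{k+1}-t_k$, $w(t)=(\cos t,\sin t)^T$, $w_k=w(t_k)$ and $z=e^{-\tau}$. Let $\mathcal E$ be the span of the functions $z^l$, $z^l\cos\tau$ and $z^l\sin\tau$ for $l\ge1$.

**Lemma 4.2.** *Let $\rho=z^N\rho_0(z)$, where $\rho_0\in\mathbb Q[z]$ equals 1 at $z=1$ and $N$ is large enough. Let $\Phi,\Psi,c,s$ be matrices of functions of $\tau$ in $\mathcal E$, with coefficients in $\mathbb Q[\lambda]$. Assume that $\Phi-\rho I$ is strictly lower triangular and that*

$$
\Phi(0)=I,\qquad\Psi(0)=0,\qquad c(0)=0,\qquad s(0)=(0,-1).
$$

*Then there is a controller (1) over $\mathbb Q[\lambda]$ for which the loop satisfies the $H_\beta$ condition and has non-reset states $\xi$ obeying*

$$
\xi_{k+1}=\Phi(\tau_k)\xi_k+\Psi(\tau_k)(w_k+o(1)),
$$

$$
e(t_k+\tau)=\sin(t_k+\tau)+s(\tau)w_k+c(\tau)\xi_k+R_k(\tau).
$$

*Here $R_k(0)=0$ and $R_k\to0$ in $C^1$. For any $t_0$ and $\xi_0$, some initial state makes both error terms vanish.*

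*Proof.* The error satisfies $\dot e=w^1+w^2-e-u_R$, where superscripts denote components. Use the observer

$$
\dot{\hat e}=\hat w^1+\hat w^2-e-u_R+3(e-\hat e),\qquad\dot{\hat w}^1=-\hat w^2,\qquad\dot{\hat w}^2=\hat w^1+2(e-\hat e).
$$

Its estimation error is autonomous, with characteristic polynomial $(s+1)^3$.

Let $\mathcal E_1\subset\mathcal E$ be finite-dimensional, closed under differentiation, and contain all the entries. Add a vector $f$ and a scalar $g$ of states with values in $\mathcal E_1$. They flow by $\dot f=\partial_\tau f$ and $\dot g=\partial_\tau g$. Use the coordinates

$$
\xi=f(0),\qquad\tilde f=f-\Phi\xi-\Psi\hat w,\qquad\tilde g=g-c\xi-s\hat w,
$$

and reset $\tilde f$ and $\tilde g$ to zero. Note that $\tilde f(0)=0$ identically.

Put $e_*=\hat w^2+g(0)$ and $u_R=\hat w^1+\hat w^2-e_*-\dot e_*$, where $\dot e_*$ is the derivative along the flow. This control is linear in $e$ and the controller state. We obtain

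$$
\tfrac d{dt}(e-e_*)=-(e-e_*)+(1,1)(w-\hat w),
$$

and $e=e_*=0$ after each reset. This gives the stated formulas.

For $r=0$, the flow is block triangular in this order: the observer error, the pairs $(\xi_i,\tilde f_i)$, then $\tilde g$, then $e$. It suffices to find, for each diagonal block, a strict quadratic Lyapunov function in which reset and non-reset coordinates are orthogonal. A sum with rapidly decreasing weights then gives the matrix $P$ of Section 2.2.

Only the blocks $(\xi_i,\tilde f_i)$ contain both kinds of coordinates. Each is a copy of $\mathcal E_1$, with reset $f\mapsto f(0)\rho$. The span $\mathcal E_\rho$ of $\rho$ and its derivatives is invariant. It has a complement consisting of reset coordinates, so by triangularity we need only treat $\mathcal E_\rho$.

Multiplication by $z^N$ identifies the flow on $\mathcal E_\rho$ with $\partial_\tau-N$ on the span of $\rho_0$ and its derivatives. On that span, fix an inner product in which $\rho_0$ is orthogonal to the functions vanishing at $\tau=0$. For large $N$, the operator $\partial_\tau-N$ is strictly dissipative. ∎

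### 4.2 The program

**Lemma 4.3.** *There are fixed maps $F(y,\lambda)\in[0,1]^n$ and $D(y)\ge0$, built from rational affine operations and $(\cdot)_+$, with the following property. From a Turing machine one can compute a rational $\lambda\in(0,\frac12]$ such that the machine is immortal exactly when $F(\cdot,\lambda)$ has a forward orbit on which $D=0$.*

*Proof.* Use a fixed interpreter with finitely many binary stacks. Three of them hold the simulated state and the two halves of the tape, in blocks of fixed length. In its start state, the interpreter clears its work stacks and loads a program word. This word consists of $j$ zeros, a one, and a description of the machine. The interpreter then performs one step of the machine and returns to its start state. It halts if the machine halts or a block it reads is invalid. A round takes at most $j+C$ operations, with $C$ computable from the machine.

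Encode a stack $(s_i)$ as $\sum2s_i3^{-i}$. Pushing is affine, and popping is affine on each of $[0,\frac13]$ and $[\frac23,1]$. Let $\lambda$ encode the program word, with $j$ so large that $(j+C)\lambda\le\frac12$. Add a timer that is set to 1 in the start state and otherwise decreases by $\lambda$.

The transition is affine in $(y,\lambda)$ on each of finitely many disjoint rational boxes. A box specifies a non-halting control state, one of the two thirds for each stack, and a timer value in $[\frac12,1]$. Let $D$ be the $\ell^1$ distance to the union of the boxes. Extend each coordinate of the transition by

$$
\min\Big(1,\sum_{\text{boxes }B}\big(F_B-C'\operatorname{dist}(y,B)\big)_+\Big),
$$

where $F_B$ is the affine formula on $B$ and $C'$ is large.

An immortal configuration gives an orbit with $D=0$. Conversely, assign to any real stack value its sequence of digits under popping, padded with zeros once it falls in the middle third. This assignment respects all operations performed in the boxes. So an orbit with $D=0$ gives an infinite run of the interpreter. The timer forces this run to reach the start state, and from then on it simulates the machine forever. ∎

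Replace the constants $1$ and $\lambda$ by $h$ and $\lambda h$. For $h>0$ and $S\ge0$ this gives the homogeneous map

$$
(y,S,h)\mapsto\big(hF(y/h,\lambda),\ S+hD(y/h),\ h\big). \tag{13}
$$

We evaluate it in a cycle of $L$ steps on a shift register $X\in\mathbb R^m$. Step $j$ is $X\mapsto(\ell_j(X)_+,X_1,\dots,X_{m-1})$, for a linear form $\ell_j$ over $\mathbb Q[\lambda]$. At the start of a cycle, the top entries are $(y,S,h)$.

Take $\ell_1=0$ and $\ell_2=10(h-S)$. Steps $3,\dots,L$ evaluate (13) gate by gate and never read the outputs of steps 1 and 2. Scale the inner gates so that $\ell_j\le h$ for $j\ge3$ on orbits with $D=S=0$.

If the machine is not immortal, every orbit eventually has $\ell_2\le0$. This is clear if $h=0$ after one cycle. Otherwise $S/h\to\infty$, because an orbit with $\sum D<\infty$ would accumulate on an orbit with $D=0$.

### 4.3 Design of the kernels

Put $\kappa=1/(40\Lambda L)$. In $(3\pi-\kappa,3\pi+\kappa)$, choose points $\sigma_0<\dots<\sigma_L$ with $z_j=e^{-\sigma_j}$ rational, and disjoint closed intervals $J_j$ with $\sigma_j$ in their interiors. Arrange that $\Delta=\sum_{j=1}^L(\sigma_0+\sigma_j-6\pi)$ is positive and so small that $W=[\sigma_0-2\Delta,\sigma_0+2\Delta]$ lies in the interior of $J_0$. The index $L+1$ means 1. Put $\nu=z/z_0-1$.

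Step 1 will keep the active mode in phase with the reference, through the advance $\omega(\theta)=\ln(1+\sqrt{c_0+c_1\tan\theta})$. For $c_0=(e^\Delta-1)^2$ and small rational $c_1>0$, we have $\omega(0)=\Delta$ and $0<\omega'(0)<1$. So for some $\theta_0\in(0,\kappa]$, the map $\theta\mapsto\theta+\Delta-\omega(\theta)$ sends $[-\theta_0,\theta_0]$ into its interior, and $|\omega-\Delta|<\Delta/4$ there.

Both properties persist for a nearby rational $c_0$, which we fix. Choose a rational $\varepsilon>0$ such that $6L\sqrt\varepsilon$ is smaller than the margin of this inclusion and $30\varepsilon<(e^{\Delta/2}-1)^2$.

Choose smooth *ideal* kernels in $\tau\ge0$ as follows.

1. $\nu^3s_1=\chi$ and $\nu^3s_2=\chi\chi_0$, where $\chi$ and $\chi_0$ take values in $[0,1]$. Here $\chi=1$ on $[0,7]\cup[12,\infty)$ and $\chi=0$ on $[8,11]$. Also $\chi_0=0$ on $[0,\frac\pi2-\kappa]$ and $\chi_0=1$ on $[\frac\pi2,\infty)$.
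2. The functions $\nu^3g_0,g_1,\dots,g_L$ vanish outside $[\frac\pi2,10]$, lie in $[0,\Lambda]$ on $[\frac\pi2,2]$, and equal $\Lambda$ on $[2,8]$.
3. $g_0$ is positive on $[8,\sigma_0]$, equals 1 from the left end of $J_0$ to the right end of $W$, and vanishes to the right of $J_0$. For $j\ge1$, $g_j$ is positive on $[8,\sigma_{j+1})$ and equals $\sigma_{j+1}-\tau$ on $J_{j+1}$.
4. $q_1,\dots,q_L$ and $\phi$ take values in $[0,1]$. Each $q_j$ is supported in $J_j$, with $q_j(\sigma_j)=1$. The function $\phi$ is supported in $J_0$ and equals 1 on $W$.
5. $p_0,\dots,p_L$ are supported in $W$. On $[\sigma_0-\frac32\Delta,\sigma_0]$, write $\zeta=\nu^2/\varepsilon$. There we require:
   * $p_j=1$ for $j\ne0,2$;
   * $p_2=0$ at $\zeta=0$, and $p_2=1$ for $\zeta\ge4$;
   * $p_0^2=10/\zeta$ for $4\le\zeta\le25$, and $p_0=1$ for $\zeta\le3$ and for $\zeta\ge30$.

These are smooth functions of $z\in[0,1]$. Replace each by a rational polynomial within $\eta$ in $C^1[0,1]$, keeping its value at $z=0$ and its zeros among $1,z_1,\dots,z_L$. Take

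$$
\rho=z^N\prod_{j=1}^L\frac{z-z_j}{1-z_j},
$$

with $N$ so large that Lemma 4.2 applies and $|\rho|+|\rho'|\le\eta$ for $\tau\ge1$. Note that $|\rho|\le z$. The number $\eta$ is chosen last, and constants in $O(\eta)$ do not depend on $\eta$, $N$ or $\lambda$.

The state is $\xi=(a,b,X,Y,v)$, with $a,b\in\mathbb R^L$, $X,Y\in\mathbb R^m$ and $v\in\mathbb R$. We prescribe the error after the reset at $t_k$ to be

$$
E_k(\tau)=\nu(\nu^2\mathcal A-\varepsilon\phi v)+\sum_jg_jb_j,\qquad\mathcal A=s_1\sin\tau\cos t_k+s_2\cos\tau\sin t_k+g_0\sum_ja_j.
$$

With the kernels evaluated at $\tau_k$, we prescribe the update

$$
\begin{aligned}
a_j^+&=\rho a_j-q_j\cos t_k,\qquad b_j^+=\rho b_j-p_ja_j,\qquad X^+=\rho X+\textstyle\sum_jq_jY,\\
Y^+&=\rho Y+p_0^2\,(\varepsilon^{-1}\nu^2\mathcal A,\ \phi X_1,\dots,\phi X_{m-1}),\\
v^+&=\rho v+\textstyle\sum_jq_j\ell_j(Y)-\varepsilon^{-1}q_1(c_0\cos t_k+c_1\sin t_k).
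\end{aligned}\tag{14}
$$

This is triangular in the order $a,b,Y_1,X_1,Y_2,X_2,\dots,v$, so Lemma 4.2 realizes it. The off-diagonal kernels are $O(1-z)$. By induction along this order, every solution is ultimately bounded, independently of $\eta$ and $N$. Every solution also resets infinitely often, since otherwise $e-\sin t\to0$.

### 4.4 Behaviour of all solutions

*Proof of Theorem 4.1(a).* Consider late times, when the error terms of Lemma 4.2 are below $\eta$. Call an interval *short* if $\tau_k\le\frac\pi2$, *medium* if $\frac\pi2<\tau_k\le8$, and *long* otherwise. Three facts follow from the kernels.

* On $[0,\frac\pi2]$, the error is $\cos t_k\sin\tau+\chi_0\sin t_k\cos\tau+O(\eta\tau)$. So a short interval requires $|\cos t_k|\le2\kappa$.
* If $|a|_1+|b|_1\le1/(2\Lambda)$, the error is within $\frac12+O(\eta)$ of $\sin(t_k+\tau)$ on $[\frac\pi2,7]$. It changes sign there, so $\tau_k\le7$.
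* Over an interval that is not long, each coordinate satisfies $|\xi_i^+|\le z|\xi_i|+O(\eta)(1-z)$. After a medium interval, $\xi=O(\eta)$. So no long interval ever follows a medium one.

*Step 1: the active pattern.* Suppose there are infinitely many long intervals. By these facts, each late one leaves $|a|_1+|b|_1\ge1/(3\Lambda)$. By (14), its length lies either in $W$ (*computing*) or in some $J_j$ with $j\ge1$ (*loading* $j$). Two successive long intervals cannot both be computing, since that would leave $a,b=O(\eta)$.

Let interval $k$ be loading $j$. Afterwards, $b$ and the $a_l$ with $l\ne j$ are $O(\eta)$, so $|a_j|\ge1/(3\Lambda)-O(\eta)$ and $|\cos t_k|\ge10\kappa$. Hence $|\cos t_{k+1}|\ge9\kappa$, and the next interval is long.

On $W$, its error is $\nu(\nu^2a_j-\varepsilon v)+O(\eta)$. This odd cubic in $\nu$ takes both signs, with a margin independent of $\eta$. So interval $k+1$ is computing. It leaves $|b_j|\ge1/(4\Lambda)$, while $a$, $v$ and the other $b_l$ are $O(\eta)$.

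Since $|\cos t_{k+2}|\ge8\kappa$, interval $k+2$ is long. On $[8,11]$, its error is $b_jg_j+O(\eta)$ in $C^1$, so it is loading $j+1$. The pattern repeats forever.

Take a limit of shifts in $k$, with time reduced modulo $2\pi$. We obtain a bi-infinite sequence with this pattern that satisfies (14) exactly. In it, $E_k(\tau_k)=0$, and $E_k$ does not change sign on $(1,\tau_k)$.

*Step 2: loading is exact.* For an interval $k$ that is loading $j$, put $\delta_k=|\tau_k-\sigma_j|$. The kernels $\rho$, $p_l$ and $q_l$ ($l\ne j$ for the last) vanish at $\sigma_j$ and have derivative $O(\eta)$ on $J_j$. So after this interval, $b$ and the $a_l$ with $l\neq j$ are $O(\eta\delta_k)$. After the next interval, $b_l=O(\eta\delta_k)$ for $l\ne j$.

All other terms of $E_{k+2}$ vanish at $\sigma_{j+1}$, and its slope on $J_{j+1}$ is bounded away from zero. Hence $\delta_{k+2}\le\delta_k/2$. The sequence is bounded and bi-infinite, so every $\delta_k$ is zero. After loading $j$ we therefore have $b=0$, $Y=0$ and $a_l=0$ for $l\neq j$. If $j\ne1$, we also have $v=\ell_j(X)$.

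*Step 3: computing is exact.* Successive loading intervals start $6\pi\pm2\kappa$ apart, so $a_j$ always has the same sign. By the symmetry $(t,\xi)\mapsto(t+\pi,-\xi)$, we may take $a_j>0$.

In a computing interval, $E_k=\nu(\nu^2\mathcal A-\varepsilon\phi v)$, with $\mathcal A,\phi>0$ on $W$. This function is positive at $\tau=8$ and changes sign at $\sigma_0$, so $\tau_k\le\sigma_0$. If $\tau_k<\sigma_0$, the bracket vanishes at $\tau_k$, and $v>0$. If $\tau_k=\sigma_0$, then $v\le0$, since otherwise $E_k$ would be negative just before $\sigma_0$. In both cases,

$$
\varepsilon^{-1}\nu^2\mathcal A=\phi\,v_+\quad\text{at }\tau_k. \tag{15}
$$

After the next loading interval, the register is therefore

$$
X^{\mathrm{new}}=\gamma\,(v_+,X_1,\dots,X_{m-1}),\qquad\gamma=q_{j+1}(\sigma_{j+1})\,p_0^2(\tau_k)\,\phi(\tau_k)\ge0. \tag{16}
$$

So the register runs the homogeneous program, up to common nonnegative factors and the unread output of step 1. The machine is not immortal, so eventually $v\le0$ at step 2. Then $\tau_k=\sigma_0$ and $p_2(\tau_k)=O(\eta)$. This leaves $a,b=O(\eta)$, a contradiction. Hence there are only finitely many long intervals.

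*Step 4: the quiet mode.* A tail of short intervals would remain in a single arc $|\cos t|\le2\kappa$, which is impossible. So there are infinitely many medium intervals. After the first late one, $\xi=O(\eta)$ and $\tau_k\le7$. The next one ends within $O(\eta)$ of a multiple of $\pi$, and so does every later interval.

Renumber so that $t_k=k\pi+\theta_k$, and put $\tilde\xi_k=(-1)^k\xi_k$. On a fixed neighbourhood of zero, the exact return map satisfies

$$
\sin\theta^+=\Lambda\sum_j(\tilde a_j+\tilde b_j)+O(\eta),\qquad\tilde\xi^+=O(\eta),
$$

with remainders small in $C^1$. It maps the set $|\theta|\le\frac1{10}$, $|\tilde\xi|_1\le1/(40\Lambda)$ into itself. It is a contraction there in the norm $\sqrt\eta|\theta|+|\tilde\xi|_1$.

Its fixed point gives a periodic solution with $\bar e=\sin t+O(\eta)$. The error terms of Lemma 4.2 tend to zero, so every solution converges to this one. ∎

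### 4.5 A persistent large response

*Proof of Theorem 4.1(b).* Take an orbit of $F$ with $D=0$, and start the observer without error. We show that the following situation reproduces itself after one cycle. An exact loading 1 has just ended, and it began at time $\pi+\theta$ modulo $2\pi$, with $|\theta|\le\theta_0$. The top of $X$ is $h(y,0,1)$, with $y$ on the orbit and $h\in[\frac12,2]$. We choose the initial state to be of this form.

During the cycle, all resets lie within $(2L+2)\kappa\le\frac1{10}$ of multiples of $\pi$. So each loading leaves $a_j\in[0.99,1.01]$.

In the following computing interval, the error is positive on $(0,2]$. On $[2,8]$ it is at least $0.99\Lambda-1-O(\eta)\ge\Lambda/2$. It stays positive up to $\sigma_0-\frac32\Delta$, because $\varepsilon v/a_j\le(e^{5\Delta/4}-1)^2$. Its first zero is therefore in $[\sigma_0-\frac32\Delta,\sigma_0]$. This zero has odd order and satisfies (15), so $\zeta=v_+/a_j+O(\eta)$. There are three cases.

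* At step 1, $\varepsilon v/a_1=c_0+c_1\tan\theta$. So $\sigma_0-\tau_k=\omega(\theta)+O(\eta)$ and $\zeta\ge30$. Hence $\gamma=1+O(\eta)$.
* At step 2, $v=10h$ and $\zeta\in[4,25]$. So $\gamma=a_2/h+O(\eta)$, and $h$ becomes $a_2+O(\eta)$.
* At later steps, $v\le h$ and $\zeta\le3$. So $\gamma=1+O(\eta)$.

In each case $b_j=-a_j+O(\eta)$, and the other $b_l$ are exactly zero. The next error is therefore negative until its simple zero at exactly $\sigma_{j+1}$.

By (16), the cycle advances $y$ along its orbit and leaves $h\in[\frac12,2]$. Each step $j\ge2$ has $\sigma_0-\tau_k\le5\sqrt\varepsilon$. So the new phase differs from $\theta+\Delta-\omega(\theta)$ by at most $5L\sqrt\varepsilon+O(\eta)$, and it lies in $[-\theta_0,\theta_0]$.

The cycle thus repeats forever, and $\limsup|e|\ge\Lambda/2$. ∎

## 5. Analysis for loop-shaping

**Corollary 5.1.** *Consider loops that satisfy the $H_\beta$ condition, with $r=\sin t$.*

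*(i) For a FORE in series with a linear filter over $\mathbb F$ and a fixed plant as in Theorem 3.1, no algorithm decides convergence. This remains true for loops of one fixed order that are known to have property (b) of that theorem.*

*(ii) For the same loops, every sound method of certifying convergence by finite, mechanically checkable certificates misses infinitely many convergent loops.*

*(iii) For each $C>1$, no algorithm estimates $S_\infty$ to within a factor $C$ for all controllers (1) with rational coefficients, even for $\mathcal P=1/(s+1)$.*

*Proof.* Let $\mathcal S$ be the halting set in Theorem 3.1. The set of $n$ for which the loop is convergent is then the complement of $\mathcal S$, which is not recursively enumerable. This proves (i). The set of certified $n$ is recursively enumerable, which proves (ii).

For (iii), take $\Lambda>4C^2$ in Theorem 4.1. An estimate would be below $2C$ in case (a) and above $2C$ in case (b). It would therefore decide immortality. ∎

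Part (i) shows that checking for two resets per period and for small harmonics does not settle the convergence assumption of [5]. Part (ii) applies to hierarchies of Lyapunov functions or frequency-domain multipliers, whatever degree they are allowed to reach. Part (iii) shows that no computable correction of the HOSIDF prediction gives the worst-case error to within a fixed factor on the whole class (1).

The scope of these results should be kept in mind. The loops of Theorem 3.1 have small loop gain, and their competing responses differ very little. The loops of Theorem 4.1 have many reset states, and the large response is exhibited for a specially chosen initial state. Both constructions depend on exact coefficients. They leave room for sufficient conditions, for conservative error bounds, and for exact results on low-order designs.

## 6. Conclusions

Quadratic stability does not make the sinusoidal response of a reset control system predictable. We have shown that (i) convergence is undecidable for a single FORE in series with a linear filter over $\mathbb Q(e^\pi)$, even with two resets per period and arbitrarily small harmonics, and (ii) with several reset states and rational coefficients, the worst-case sensitivity cannot be computed to within any fixed factor.

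Exact guarantees for loop-shaping must therefore use more structure than the $H_\beta$ condition provides. It remains open whether (ii) holds with a single reset state, and at which order undecidability first appears.
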